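# Uniform strong laws extend to almost every smooth observable of an ergodic process

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fix a countable class of Borel subsets of $\mathbb R^d$ and a stationary ergodic process on a smooth manifold. We show that for almost every smooth observable, in the sense of prevalence, the class is Glivenko-Cantelli for the observed process if and only if it is Glivenko-Cantelli for an i.i.d. process with the same marginal. If the underlying process never repeats a value, the combinatorial criteria of Vapnik-Chervonenkis and Talagrand, applied to the observed trajectory, are necessary and sufficient. No mixing is assumed. We also show that, for a fixed countable class in $[0,1)$, almost every Lebesgue measure preserving transformation has the i.i.d. rate of uniform convergence up to logarithmic factors. The exceptional sets depend on the class and, in the first result, on the process.

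*AMS subject classifications:* Primary 60F15; Secondary 60G10, 37A05

*Keywords and phrases:* Glivenko-Cantelli, Ergodic process, Vapnik-Chervonenkis entropy, Prevalence

## 1. Introduction and results

Let $\mathbf Z=Z_1,Z_2,\ldots$ be a stationary ergodic process with values in a standard Borel space, and let $\mathcal C$ be a nonempty countable family of Borel sets. Write $Z_1^n=(Z_1,\ldots,Z_n)$. The discrepancy of $\mathcal C$ and its number of traces are

$$\Delta_n(\mathcal C:\mathbf Z)=\sup_{C\in\mathcal C}\Big|\frac1n\sum_{i=1}^n I_C(Z_i)-P(Z_1\in C)\Big|,\qquad N_n(\mathcal C:\mathbf Z)=\#\{(I_C(Z_i))_{i\le n}:C\in\mathcal C\}.$$

By the subadditive ergodic theorem (*cf.* Steele [16]), the limits

$$\delta(\mathcal C:\mathbf Z)=\lim_n\Delta_n(\mathcal C:\mathbf Z),\qquad h(\mathcal C:\mathbf Z)=\lim_n n^{-1}\log_2N_n(\mathcal C:\mathbf Z)$$

exist almost surely and are constant. A finite list $(z_i)_{i\in J}$ is *shattered* if $(I_C(z_i))_{i\in J}$ takes all $2^{|J|}$ values as $C$ ranges over $\mathcal C$. A Borel set $A$ is a *witness* for $\mathbf Z$ if $P(Z_1\in A)>0$ and, with probability one, $(Z_i)_{i\in J}$ is shattered for every finite $J\subseteq\{i:Z_i\in A\}$. Consider three conditions.

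- **(GC)** $\delta(\mathcal C:\mathbf Z)=0$, that is, $\mathcal C$ is Glivenko-Cantelli for $\mathbf Z$.
- **(VC)** $h(\mathcal C:\mathbf Z)=0$.
- **(Tal)** There is no witness for $\mathbf Z$.

For i.i.d. processes these are equivalent, by theorems of Vapnik and Chervonenkis [19] and Talagrand [17]. For every ergodic process (VC) implies (Tal), since a witness $A$ forces $h\ge P(Z_1\in A)$.

Known extensions of the uniform strong law to dependent processes restrict the class or the dependence. Classes of finite VC dimension satisfy (GC) for every ergodic process (Adams and Nobel [1]), as do all countable universal Glivenko-Cantelli classes (van Handel [18]). Nobel and Dembo [12] proved that (GC) passes from an i.i.d. process to every beta-mixing process with the same marginal. Peskir and Weber [14] gave general necessary and sufficient conditions of an analytic, rather than combinatorial, kind.

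Without restrictions the i.i.d. theory breaks down (see Nobel [11]). In particular, Adams and Nobel [2] constructed a class that satisfies (GC) for i.i.d. uniform variables and fails it along the orbits of the von Neumann-Kakutani adding machine. They also pointed out the lack of combinatorial criteria for general ergodic processes.

Their class is fitted exactly to the orbits of the transformation. We show that some such fit is essential. For every class and every ergodic process, the i.i.d. limiting discrepancy is restored by almost every choice of the function through which the process is observed.

"Almost every" has the meaning introduced by Christensen [4], which in linear spaces is the prevalence of Hunt, Sauer and Yorke [9]. A subset of a Polish group is *Haar null* if it lies in a Borel set $B$ for which some Borel probability measure vanishes on every translate $uBv$. Haar null sets form a $\sigma$-ideal and have empty interior. In a locally compact group they are the sets of Haar measure zero. A property holds for *almost every* element if it fails only on a Haar null set.

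Let $M$ be a second countable smooth manifold. For $0\le r\le\infty$, give the additive group $C^r(M,\mathbb R^d)$ the topology of locally uniform convergence of derivatives. We say that a process $\mathbf Y$ has *no ties* if $P(Y_i=Y_j)=0$ for $i\ne j$. This holds for the orbits of any ergodic transformation of a nonatomic measure.

**Theorem 1.1.** *Let $\mathbf Y$ be a stationary ergodic process with values in $M$, and let $\mathbf X$ be i.i.d. with the same marginal. Let $\mathcal C$ and $\mathcal C'$ be countable families of Borel subsets of $\mathbb R^d$ and $(\mathbb R^d)^m$, respectively. The following hold for almost every $\varphi\in C^r(M,\mathbb R^d)$.*

(a) $\delta(\mathcal C:\varphi(\mathbf Y))=\delta(\mathcal C:\varphi(\mathbf X))$.

(b) *If $\mathbf Y$ has no ties, then $h(\mathcal C:\varphi(\mathbf Y))=h(\mathcal C:\varphi(\mathbf X))$, and* (GC), (VC) *and* (Tal) *are equivalent for $\varphi(\mathbf Y)$.*

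(c) *If $Z_i=(\varphi(Y_i),\ldots,\varphi(Y_{i+m-1}))$ and $\mathbf Z^*$ is i.i.d. with the law of $Z_1$, then $\delta(\mathcal C':\mathbf Z)\le\delta(\mathcal C':\mathbf Z^*)$.*

Part (c) covers the lagged observations used in time series prediction. Ties are excluded in (b) because a process taking only $o(n)$ distinct values in $n$ steps has $h=0$ for every class.

**Corollary 1.2.** *Let $\mathcal C$ be a countable family of Borel subsets of $\mathbb R^d$ that is Glivenko-Cantelli for i.i.d. standard normal vectors. Let $\mathbf Y$ be any stationary ergodic process in $\mathbb R^d$ whose marginal has a density, and let $r\ge1$. Then $\mathcal C$ is Glivenko-Cantelli for $\varphi(\mathbf Y)$ for almost every $\varphi\in C^r(\mathbb R^d,\mathbb R^d)$.*

In particular, the counterexample of [2] is destroyed by arbitrarily small $C^\infty$ perturbations of the identity observable.

The remaining results keep the marginal fixed. In them $\lambda$ is Lebesgue measure on $[0,1)$, and $\mathbf X$ is i.i.d. with marginal $\lambda$. Let $G$ be the Polish group of invertible $\lambda$-preserving transformations, with the weak topology [8]. In the notation above, $T\in G$ stands for the process $x,Tx,T^2x,\ldots$ with $x\sim\lambda$.

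**Theorem 1.3.** *Let $\mathbf Y$ be stationary and ergodic with marginal $\lambda$, and let $\mathcal C$ be a countable family of Borel subsets of $[0,1)$. For almost every $S\in G$ we have $\delta(\mathcal C:S(\mathbf Y))=\delta(\mathcal C:\mathbf X)$. If $\mathbf Y$ has no ties, then for almost every $S$ we also have $h(\mathcal C:S(\mathbf Y))=h(\mathcal C:\mathbf X)$, and* (GC), (VC) *and* (Tal) *are equivalent for $S(\mathbf Y)$.*

When the transformation itself varies, one also recovers the i.i.d. rate of convergence.

**Theorem 1.4.** *Let $\mathcal C$ be a countable family of Borel subsets of $[0,1)$, and put $e_n=E\Delta_n(\mathcal C:\mathbf X)$. Almost every $T\in G$ is ergodic and has the following properties.*

(a) *$\delta(\mathcal C:T)=\delta(\mathcal C:\mathbf X)$ and $h(\mathcal C:T)=h(\mathcal C:\mathbf X)$. Conditions* (GC), (VC) *and* (Tal) *are equivalent for $T$.*

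(b) *For all large $n$,*
$$\frac{e_n}{\log n}\le\int\Delta_n(\mathcal C:T)\,d\lambda\le e_n\log^2n .$$

(c) *For $\lambda$-almost every $x$, $\Delta_n(\mathcal C:T)\le e_n\log^2n$ for all large $n$.*

For a class of finite VC dimension $e_n=O(n^{-1/2})$ [7], so the uniform law of [1] holds at rate $n^{-1/2}\log^2n$ for almost every $T$.

These theorems do not decide (GC) for a prescribed observable or transformation. Our last result shows that their exceptional sets cannot be removed.

**Proposition 1.5.**

(a) *For every ergodic $T\in G$ there is a countable class $\mathcal D$ with $\delta(\mathcal D:\mathbf X)=0$, $h(\mathcal D:T)=0$ and $\delta(\mathcal D:T)=1$.*

(b) *If $T$ is the adding machine, this class satisfies $\Delta_n(\mathcal D:S)=1$ almost everywhere, for every $n$ and every $S$ in a dense $G_\delta$ subset of $G$.*

(c) *There are a countable class and an ergodic process without ties that satisfy* (GC) *but neither* (VC) *nor* (Tal).

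Part (a) adapts the construction of [2]. It shows that the exceptional set must depend on the class, and that no isomorphism invariant of $T$ can account for Theorem 1.4. Part (b) is in the spirit of the category theorem of Adams and Nobel [3] for uniform mean ergodic theorems. It shows that Baire category gives the opposite answer.

The proof of Theorem 1.1 rests on one observation. After a random perturbation of the observable, every bounded Borel function of finitely many distinct observations becomes continuous in probability. Subadditivity then allows the ergodic sample to be compared with an independent one in both directions. For Theorem 1.4 we build a random transformation whose orbits imitate, on successive time scales, Markov chains that regenerate frequently.

Perturbing the observable follows Sauer, Yorke and Casdagli [15], and the use of subadditivity follows Steele [16]. The random map in the proof of Theorem 1.3 is Owen's scrambling [13]. Measures built in infinitely many stages have been used to establish Haar nullity in other groups [5, 6].

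## 2. Subadditive statistics

A *statistic* is a nonnegative symmetric Borel function $F$ of finite lists of points, with $F(\emptyset)=0$, such that

- $F(x,y)\le F(x)+F(y)$ for any two lists $x$ and $y$;
- appending one point to a list changes $F$ by at most one.

Both $n\Delta_n$ and $\log_2N_n$ are statistics. For a stationary process $\mathbf Y$, subadditivity gives

$$\Gamma(F:\mathbf Y):=\lim_n n^{-1}EF(Y_1^n)=\inf_n n^{-1}EF(Y_1^n).$$

If $\mathbf Y$ is ergodic, this is also the almost sure limit of $n^{-1}F(Y_1^n)$.

Let $\mathbf Y$ have marginal $\mu$, let $\pi$ be a finite Borel partition, and let $\pi(y)$ be the cell containing $y$. Define $\mathbf Y^\pi$ by drawing the $Y_i^\pi$ independently, given $\mathbf Y$, from the laws $\mu(\,\cdot\mid\pi(Y_i))$. This process is stationary, and its finite dimensional laws are absolutely continuous with respect to the powers of $\mu$.

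**Lemma 2.1.** *Let $F$ be a statistic, $\mathbf Y$ a stationary ergodic process, and $\mathbf X$ an i.i.d. process with the same marginal $\mu$.*

(a) *If $i_1,\ldots,i_s$ are drawn without replacement from $\{1,\ldots,n\}$, independently of $\mathbf Y$, then*
$$\Gamma(F:\mathbf Y)\le s^{-1}EF(Y_{i_1},\ldots,Y_{i_s})+s/n.$$

(b) *For every $\pi$ and $n$, $EF(Y_1^\pi,\ldots,Y_n^\pi)\ge n\Gamma(F:\mathbf X)$.*

(c) *If $\mu=\lambda$ and $Y_1^n$ has a density, then $EF(Y_1^n)\ge n\Gamma(F:\mathbf X)$.*

*Proof.* (a) Permute $Y_1^n$ at random. Split it into $\lfloor n/s\rfloor$ groups of size $s$ and a remainder of fewer than $s$ points, and apply subadditivity.

(b) For each cell $Q$ of positive measure take an i.i.d. sequence with law $\mu(\cdot\mid Q)$. Up to order, the first $n$ terms of either $\mathbf Y^\pi$ or $\mathbf X$ can be generated by choosing the cell counts and then taking initial segments of these sequences. In both cases the count of $Q$ is $n\mu(Q)+o(n)$ in $L^1$. The two lists therefore differ in $o(n)$ points on average, so $\Gamma(F:\mathbf Y^\pi)=\Gamma(F:\mathbf X)$. Now use that $\Gamma$ is an infimum.

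(c) Let $\pi$ be the dyadic partition of order $k$. The left side of (b) equals $EF_k(Y_1^n)$, where $F_k$ is obtained by averaging $F$ over dyadic cubes of order $k$. As $F_k\to F$ boundedly and $\lambda^n$-almost everywhere, the claim follows. □

## 3. Almost every observable

Let $\mu$ be the marginal of $\mathbf Y$. Choose smooth compactly supported functions $b_1,b_2,\ldots:M\to[0,1]$ such that, for every point $u$ and every neighborhood $O$ of $u$, some $b_j$ is supported in $O$ and equals one near $u$. Let $\xi_1,\xi_2,\ldots$ be i.i.d. and uniform on $[-1,1]^d$. Choose $a_j>0$ so small that $\sum_ja_j\xi_jb_j$ always converges in $C^\infty(M,\mathbb R^d)$. For a fixed $\varphi_0\in C^r(M,\mathbb R^d)$ put

$$\Phi=\varphi_0+\sum_ja_j\xi_jb_j .$$

A Borel property holds for almost every $\varphi$ if, for every $\varphi_0$, it holds for $\Phi$ with probability one. All processes and auxiliary variables below are independent of $\Phi$.

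Say that $x^k\in M^n$ *approaches* $x\in M^n$ if $x^k\to x$ and, for all large $k$,

- $x_i^k=x_j^k$ whenever $x_i=x_j$;
- $x_i^k=x_i$ whenever $x_i$ is an atom of $\mu$.

**Lemma 3.1.** *Let $H$ be a bounded Borel function on $(\mathbb R^d)^n\times C^r(M,\mathbb R^d)$ such that*
$$|H(z,\varphi)-H(z,\varphi')|\le c\,\mu\{\varphi\ne\varphi'\}$$
*for some constant $c$. If $x^k$ approaches $x$, then*
$$E\,|H(\Phi(x^k),\Phi)-H(\Phi(x),\Phi)|\to0,$$
*where $\Phi$ is applied to each coordinate.*

*Proof.* Let $u_1,\ldots,u_t$ be the distinct coordinates of $x$ that are not atoms, and let $u_l^k$ be the corresponding coordinates of $x^k$. Fix $\eta>0$. Choose disjoint neighborhoods $O_l$ of the $u_l$, with total $\mu$-measure less than $\eta$, that contain none of the atoms among the coordinates of $x$. Choose $b_{j_l}$ supported in $O_l$ and equal to one near $u_l$, and write

$$\Phi=\Phi'+\sum_{l\le t}\zeta_lb_{j_l},\qquad\zeta_l=a_{j_l}\xi_{j_l}.$$

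Then $\zeta=(\zeta_1,\ldots,\zeta_t)$ is uniform on a box in $(\mathbb R^d)^t$ and is independent of $\Phi'$. Replacing the last argument of $H$ by $\Phi'$ changes $H$ by at most $c\eta$.

For large $k$ we have $\Phi(u_l^k)=\Phi'(u_l^k)+\zeta_l$ and $\Phi(u_l)=\Phi'(u_l)+\zeta_l$, while $\Phi=\Phi'$ at the atoms in $x$. Conditionally on $\Phi'$, there is thus a bounded Borel function $g$ on $(\mathbb R^d)^t$ with

$$H(\Phi(x^k),\Phi')=g(\Phi'(u^k)+\zeta),\qquad H(\Phi(x),\Phi')=g(\Phi'(u)+\zeta).$$

Since $\Phi'(u^k)\to\Phi'(u)$ and translation is continuous in $L^1_{\rm loc}$, the conditional mean of the absolute difference tends to zero. By bounded convergence, the upper limit of the expectation in the lemma is at most $2c\eta$. □

By bounded convergence again, the lemma remains true for random $x^k$ and $x$, independent of $\Phi$, when $x^k$ approaches $x$ almost surely.

*Proof of Theorem 1.1.* Let $\pi_k$ be the partition of $M$ generated by the first $k$ sets of a countable base and the first $k$ atoms of $\mu$. The cells $\pi_k(u)$ shrink to $u$, and every atom is eventually a cell.

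**Step 1: the upper bound.** Let $V_i=(Y_i,\ldots,Y_{i+m-1})$, and let $\mathbf V^*$ be i.i.d. with the law of $V_1$. Let $F^\varphi$ be either of the statistics $n\Delta_n$ and $\log_2N_n$ on $M^m$ for the preimage of $\mathcal C'$ under $\varphi\times\cdots\times\varphi$.

On lists of a fixed length, $F^\varphi$ has the form required in Lemma 3.1. Indeed, apart from the observed values, it involves $\varphi$ only through the probabilities $P(Z_1\in C)$. These change by at most $m\mu\{\varphi\ne\varphi'\}$ when $\varphi$ is replaced by $\varphi'$.

Let $\rho_k$ be the finite partition of $M^m$ that records the $\pi_k$-cell of each coordinate and which coordinates are equal. Fix $s$, and draw $i_1,\ldots,i_s$ as in Lemma 2.1(a). By the ergodic theorem, as $n\to\infty$ the joint law of the $\rho_k$-cells of $V_{i_1},\ldots,V_{i_s}$ converges to the joint law of the $\rho_k$-cells of $W=(V_1^*,\ldots,V_s^*)$.

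We can therefore choose $n_k\to\infty$ and construct lists $W^k$, on one probability space with $W$, with two properties. The list $W^k$ has the law of $(V_{i_1},\ldots,V_{i_s})$ for $n=n_k$. Its $\rho_k$-cells agree with those of $W$ except with probability $2^{-k}$.

Almost surely, coordinates belonging to different $V_j^*$ can be equal only at atoms of $\mu$. Together with the Borel-Cantelli lemma, this shows that $W^k$ approaches $W$ in $M^{ms}$ almost surely. Hence $E|F^\Phi(W^k)-F^\Phi(W)|\to0$. By Lemma 2.1(a),

$$\Gamma(F^\Phi:\mathbf V)\le s^{-1}E[F^\Phi(W^k)\mid\Phi]+s/n_k,$$

and the right side converges in $L^1$ to $s^{-1}E[F^\Phi(W)\mid\Phi]$. Letting $s\to\infty$ gives

$$\Gamma(F^\Phi:\mathbf V)\le\Gamma(F^\Phi:\mathbf V^*)\quad\text{a.s.}\tag{3.1}$$

Both sides are Borel functions of $\Phi$, so (c) follows.

**Step 2: the lower bound.** Now take $m=1$ and $\mathcal C'=\mathcal C$, and fix $n$. For each distinct value $u$ among $Y_1,\ldots,Y_n$, draw one point from $\mu(\cdot\mid\pi_k(u))$, independently for different values. Substitute it for every occurrence of $u$. The resulting list $\hat Y^k$ approaches $Y_1^n$ almost surely, so

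$$E|F^\Phi(\hat Y^k)-F^\Phi(Y_1^n)|\to0.\tag{3.2}$$

We claim that for every $\varphi$,

$$EF^\varphi(\hat Y^k)\ge EF^\varphi(Y_1^{\pi_k},\ldots,Y_n^{\pi_k}),\tag{3.3}$$

provided that $\mathbf Y$ has no ties or $F^\varphi$ is the discrepancy statistic.

In the first case the two lists have the same law. In the second, generate $\hat Y^k$ from $\mathbf Y^{\pi_k}$ by choosing a uniformly random index in each group of tied indices and copying its value to the whole group. Averaging over these choices turns $\sum_iI_C(\varphi(\hat Y_i^k))$ into $\sum_iI_C(\varphi(Y_i^{\pi_k}))$ for every $C$. Thus (3.3) follows from Jensen's inequality.

By (3.2), (3.3) and Lemma 2.1(b), almost surely $E[F^\Phi(Y_1^n)\mid\Phi]\ge n\Gamma(F^\Phi:\mathbf X)$ for every $n$. Together with (3.1), this proves (a) and the equality in (b). The i.i.d. theorem of [19] now shows that (GC) and (VC) are equivalent for $\varphi(\mathbf Y)$ when there are no ties.

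**Step 3: witnesses.** Assume that there are no ties. It remains to show that (Tal) implies (GC). For a finite index set $J$, let $\chi_J(\mathbf z)$ be the indicator that $(z_i)_{i\in J}$ is shattered. By Lemma 3.1 and Fatou's lemma, $\varphi=\Phi$ almost surely has the Borel property

$$\liminf_kE\,|\chi_J(\varphi(\mathbf Y^{\pi_k}))-\chi_J(\varphi(\mathbf Y))|=0\quad\text{for every finite }J.\tag{3.4}$$

Let $\varphi$ satisfy (a) and (3.4), and suppose that (GC) fails for $\varphi(\mathbf Y)$. Then it fails for $\varphi(\mathbf X)$, so Talagrand's theorem supplies a witness $A$ for $\varphi(\mathbf X)$. Put $B=\varphi^{-1}A$.

By absolute continuity, $\chi_J(\varphi(\mathbf Y^{\pi_k}))=1$ almost surely on the event that $Y_i^{\pi_k}\in B$ for all $i\in J$. By martingale convergence,

$$P(Y_i\in B,\ Y_i^{\pi_k}\notin B)=\int_B\big(1-\mu(B\mid\pi_k(u))\big)\,d\mu(u)\to0.$$

These two facts and (3.4) show that $\chi_J(\varphi(\mathbf Y))=1$ almost surely on the event that $Y_i\in B$ for all $i\in J$. Thus $A$ is a witness for $\varphi(\mathbf Y)$. □

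*Proof of Corollary 1.2.* For each $\varphi_0$ and $x$, the polynomial $t\mapsto\det(D\varphi_0(x)+tI)$ has finitely many zeros. By Fubini's theorem, for Lebesgue almost every $t$ the map $\varphi_0+t\,\mathrm{id}$ has an almost everywhere nonsingular derivative. This Borel property therefore holds for almost every $\varphi$.

For such $\varphi$, the inverse function theorem shows that $\varphi(Y_1)$ has a density $f$. If $A$ were a witness for $\varphi(\mathbf X)$, then $A\cap\{f>0\}$ would be a witness for the i.i.d. normal process. So (GC) holds for $\varphi(\mathbf X)$, and Theorem 1.1(a) applies. □

*Proof of Theorem 1.3.* Identify $[0,1)$, modulo null sets, with the compact group $\{0,1\}^{\mathbb N}$. Let $\Psi$ be a Haar distributed automorphism of the rooted binary tree. It acts on $\{0,1\}^{\mathbb N}$ by measure preserving isometries.

We first check that $E|H(\Psi x^k)-H(\Psi x)|\to0$ whenever $H$ is bounded and Borel and $x^k$ approaches $x$. Choose a level $j$ at which the distinct coordinates of $x$ lie in different cylinders. Let $\tau$ be the tree automorphism that, in each cylinder of level $j$, adds an independent uniform element of $\{0,1\}^{\mathbb N}$ to the digits after the $j$th. Take $\tau$ independent of $\Psi$, so that $\tau\Psi$ has the law of $\Psi$. Given $\Psi$, the assertion for $\tau\Psi$ is the continuity of translation in $L^1$ of a compact group.

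Now fix $U,V\in G$, with Borel representatives. Apply Steps 1 to 3 with $m=1$, with $V(\mathbf Y)$ in place of $\mathbf Y$, with $U\Psi$ in place of $\Phi$, and with the cylinder partitions as $\pi_k$. The preceding paragraph replaces Lemma 3.1, since the centering $\lambda(C)$ no longer depends on the map.

We find that $S=U\Psi V$ almost surely satisfies the asserted equalities. When there are no ties, a fixed witness for $\mathbf X$, if one exists, is also a witness for $S(\mathbf Y)$.

These properties are Borel in $S$. Indeed, $S\mapsto EH(SY_1,\ldots,SY_n)$ is continuous when $H$ is a product of indicators, and hence is Borel for every bounded Borel $H$. The theorem follows. □

## 4. Almost every transformation

An *$\varepsilon$-chain* is a stationary Markov chain on $[0,1)$ with marginal $\lambda$ and kernel $(1-\varepsilon)R+\varepsilon\lambda$, where $0<\varepsilon<1$, the kernel $R$ preserves $\lambda$, and each $R(x,\cdot)$ has a density. Such a chain is ergodic, and its finite dimensional laws have densities.

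For a bounded Borel function $H$ on $[0,1)^n$ put

$$H[T]=\int H(x,Tx,\ldots,T^{n-1}x)\,d\lambda(x).$$

As in the last proof, this is a Borel function of $T$.

**Lemma 4.1.** *There is a random element $\Psi$ of $G$ with the following property. Let $U,V\in G$, and let $H_n:[0,1)^n\to[0,1]$ be Borel functions. With probability one, for every large $n$ there is an $\varepsilon$-chain $\mathbf Z$, with $\varepsilon\ge(\log n)^{-1/4}$, such that*
$$|H_n[U\Psi V]-EH_n(Z_1^n)|\le n^{-2}.$$
*Here the expectation is over the chain alone.*

*Proof.* **One stage.** Let $p$ and $1/\varepsilon$ be powers of two, and divide $[0,1)$ into $p$ equal intervals, called boxes. Define a kernel $K$ as follows. With probability $1-\varepsilon$ it chooses a uniform point of the current box, and otherwise it chooses a uniform point of $[0,1)$. It moves from box $a$ to box $b$ with probability $P_{ab}=(1-\varepsilon)I_{\{a=b\}}+\varepsilon/p$.

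Let $q\ge p^2/\varepsilon$ be a power of two, and divide $[0,1)$ into $q$ equal intervals, called cells. Choose $\sigma$ uniformly among the permutations of the cells that send exactly $(q/p)P_{ab}$ cells from box $a$ to box $b$, for all $a,b$. Let $\psi$ translate each cell $Q$ onto $\sigma(Q)$ and then rotate $\sigma(Q)$ by an independent uniform angle.

Fix $L\geq1$ and $\eta>0$. For $A,B\in G$, let $\mathbf Z$ be the stationary chain that moves from $z$ to $Ay$, where $y\sim K(Bz,\cdot)$. It is an $\varepsilon$-chain. We claim that if $q$ is large, depending only on $p,\varepsilon,L,\eta$, then

$$E\big(H[A\psi B]-EH(Z_1^n)\big)^2\le3\eta\tag{4.1}$$

for all $A,B\in G$, all $n\le L$ and all Borel $H:[0,1)^n\to[0,1]$.

To see this, run two orbits of $A\psi B$ for $n$ steps from independent uniform points, revealing the values of $\psi$ only as they are needed. Suppose that $\psi$ is needed at a point $y$ of box $a$, in a cell not queried before. Given everything revealed, the image cell lies in box $b$ with probability

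$$\frac{(q/p)P_{ab}-t_{ab}}{q/p-t_a},$$

where the integers $0\le t_{ab}\le t_a<2L$ count earlier queries. Within that box it is uniform among the unused cells, and $\psi(y)$ is uniform in the image cell. Thus the conditional law of $\psi(y)$ is within $o(1)$ of $K(y,\cdot)$ in total variation as $q\to\infty$, uniformly in the history.

We may therefore couple the two orbits with two independent copies of $\mathbf Z$, up to the first repeated cell, with failure probability $o(1)$. For the two chains, each query point has conditional density at most $p$ given the earlier ones, because $A$ and $B$ preserve $\lambda$. So a cell is repeated with probability at most $4L^2p/q$.

For large $q$, the pair of orbits is therefore within $\eta$ of the pair of chains in total variation. The first and second moments of $H[A\psi B]$ are then within $\eta$ of $EH(Z_1^n)$ and its square, respectively. This gives (4.1).

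**The infinite product.** Let $\varepsilon_k=2^{-k}$ and $L_k=\lceil\exp(16^k)\rceil$. We choose independent maps $\psi_k$ of the above kind recursively. Put $\Psi_k=\psi_k\cdots\psi_1$, and let $\Psi_0$ be the identity.

The map $\Psi_{k-1}$ is an exchange of at most $m_k$ intervals, where $m_k$ is nonrandom. Choose $p_k\ge2^km_k$. Then choose $q_k$ so that (4.1) holds with $\varepsilon=\varepsilon_k$, $L=L_{k+1}$ and $\eta=L_{k+1}^{-6}$.

If $D$ is a union of boxes of stage $k$, then $\lambda(\psi_kD\triangle D)\le2\varepsilon_k$. A union $D$ of at most $m_k$ intervals is within $2m_k/p_k$ of a union of boxes, so it satisfies $\lambda(\psi_kD\triangle D)\le6\cdot2^{-k}$. For an interval $J$, apply this to $D=\Psi_{k-1}J$ and to $D=J$. We obtain

$$\lambda(\Psi_kJ\triangle\Psi_{k-1}J)\le6\cdot2^{-k},\qquad\lambda(\Psi_k^{-1}J\triangle\Psi_{k-1}^{-1}J)\le6\cdot2^{-k}.$$

Hence $\Psi_k$ is Cauchy in the usual complete metric on $G$, and converges to some $\Psi\in G$.

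For each $k$ we can write $U\Psi V=A\psi_kB$, where

$$A=U\lim_j\psi_j\cdots\psi_{k+1},\qquad B=\Psi_{k-1}V.$$

The pair $(A,B)$ is independent of $\psi_k$. Let $L_k\le n<L_{k+1}$, so that $\varepsilon_k\ge(\log n)^{-1/4}$. Condition on $A$ and $B$ and apply (4.1). By Chebyshev's inequality, the desired bound fails with probability at most $3n^4L_{k+1}^{-6}\le3n^{-2}$. The Borel-Cantelli lemma completes the proof. □

**Lemma 4.2.** *Let $\mathbf Z$ be an $\varepsilon$-chain, let $n\ge2$, and put $\ell=\lceil3\varepsilon^{-1}\log n\rceil$.*

(a) *For every statistic $F$ and $\eta>0$ there is a constant $c=c(F,\eta)$ such that*
$$\Gamma(F:\mathbf X)\le n^{-1}EF(Z_1^n)\le\Gamma(F:\mathbf X)+\eta+c(\ell+1)/n.$$

(b) $\varepsilon^2e_n\le E\Delta_n(\mathcal C:\mathbf Z)\le\ell e_n+n^{-2}$.

(c) $P\big(\Delta_n(\mathcal C:\mathbf Z)>\ell e_n+\sqrt{\ell\log n/n}\,\big)\le2n^{-2}$.

*Proof.* At each step the chain restarts from $\lambda$ with probability $\varepsilon$. The restarts divide $\{1,\ldots,n\}$ into blocks. Let $\mathcal R$ denote this division and $\Lambda$ the length of its longest block. Then $P(\Lambda>\ell)\le n(1-\varepsilon)^\ell\le n^{-2}$, and so $E\Lambda\le\ell+1$.

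Given $\mathcal R$, the blocks are independent and every $Z_i$ has law $\lambda$. In particular, the points occupying position $a$ in their blocks are i.i.d. Let $n_a$ be their number, and put $f(j)=EF(X_1^j)$. Subadditivity gives

$$E[F(Z_1^n)\mid\mathcal R]\le\sum_{a\le\Lambda}f(n_a).\tag{4.2}$$

For a suitable $c$ we have $f(j)\le(\Gamma(F:\mathbf X)+\eta)j+c$ for all $j$. This proves the upper bound in (a). The lower bound is Lemma 2.1(c).

Now let $F=n\Delta_n$, so that $f(j)=je_j$. Jensen's inequality shows that $je_j$ is nondecreasing. Averaging over the omission of one observation shows that $e_j$ is nonincreasing. Thus (4.2) gives $E[\Delta_n\mid\mathcal R]\le\Lambda e_n$, and the upper bound in (b) follows.

Let $J$ be the set of indices that form blocks of length one. Then $E|J|\ge\varepsilon^2n$. Given $\mathcal R$ and $(Z_i)_{i\in J}$, the remaining summands $I_C(Z_i)-\lambda(C)$ have mean zero. By Jensen's inequality,

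$$nE\Delta_n\ge Ef(|J|)\ge e_nE|J|,$$

which is the lower bound in (b).

Finally, condition on $\mathcal R$, and suppose that $\Lambda\le\ell$. Changing one block changes $n\Delta_n$ by at most the length of that block, and the squared lengths sum to at most $\ell n$. The bounded differences inequality [10] shows that $n\Delta_n$ exceeds its conditional mean by more than $\sqrt{\ell n\log n}$ with probability at most $n^{-2}$. This proves (c). □

*Proof of Theorem 1.4.* Fix $U,V\in G$ and put $T=U\Psi V$. We show that $T$ almost surely has countably many properties that together imply the theorem. Each is a condition on quantities $H_n[T]$, and so is Borel. For the chains in Lemma 4.1 we have $\ell=O((\log n)^{5/4})$.

Let $F$ be a statistic. Apply Lemma 4.1 with $H_n=F/n$, and then Lemma 4.2(a). This gives $\Gamma(F:T)=\Gamma(F:\mathbf X)$ almost surely. Taking $F(x_1^n)=|\sum_i(I_J(x_i)-\lambda(J))|$ for all dyadic intervals $J$ shows that $T$ is ergodic. Taking $F=n\Delta_n$ and $F=\log_2N_n$ gives the equalities in (a).

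If (GC) holds for $\mathbf X$, all three conditions now hold for $T$. Otherwise (GC) and (VC) fail for $T$, and there is a witness $A$ for $\mathbf X$. Let $H_n$ be the indicator that the list of those $x_1,\ldots,x_n$ lying in $A$ is not shattered. It has mean zero under every $\varepsilon$-chain, so $H_n[T]\le n^{-2}$ for large $n$. As $H_n[T]$ is nondecreasing in $n$, it vanishes for all $n$. Thus $A$ is a witness for $T$, and (a) is proved.

Parts (b) and (c) are trivial if every set in $\mathcal C$ has measure zero or one. Otherwise the central limit theorem gives $e_n\ge c\,n^{-1/2}$ for some $c>0$ and all large $n$. Part (b) then follows from Lemma 4.1 with $H_n=\Delta_n$ and from Lemma 4.2(b).

For (c), let $H_n$ be the indicator of $\{\Delta_n>e_n\log^2n\}$. For large $n$ this threshold exceeds the one in Lemma 4.2(c). Hence $H_n[T]\le3n^{-2}$ for large $n$, and the Borel-Cantelli lemma applies. □

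## 5. The exceptional sets

*Proof of Proposition 1.5.* (a) For each $k\ge1$ take a Rokhlin tower for $T$ of height $4^k$ and measure at least $1-2^{-k}$. Divide its base into $2^k$ parts of equal measure, and let $\mathcal D_k$ consist of the columns over these parts. Put $\mathcal D=\bigcup_k\mathcal D_k$. Every set in $\mathcal D_k$ has measure at most $2^{-k}$.

Let $P_n$ be the empirical measure of $X_1^n$. Since

$$P_n(D)^2\le n^{-1}+n^{-2}\sum_{i\ne j}I_D(X_i)I_D(X_j),$$

we have

$$E\sup_{k>t}\sup_{D\in\mathcal D_k}P_n(D)^2\le n^{-1}+\sum_{k>t}2^k4^{-k}=n^{-1}+2^{-t}.$$

The remaining sets are finite in number, and $t$ is arbitrary. Hence $\delta(\mathcal D:\mathbf X)=0$.

By the Borel-Cantelli lemma, almost every $x$ lies in the lowest $4^k-2^k$ levels of the $k$th tower for all large $k$. Its first $n$ iterates then lie in a single set of arbitrarily small measure. Thus $\Delta_n(\mathcal D:T)=1$ almost everywhere.

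If $4^k\ge n$, a set in $\mathcal D_k$ meets an orbit segment of length $n$ in the union of an initial run and a final run. Fewer than $2\sqrt n$ sets belong to the families with $4^k<n$. Hence $N_n(\mathcal D:T)\le(n+1)^2+2\sqrt n$, and $h(\mathcal D:T)=0$.

(b) Let $R$ permute the dyadic intervals of order $k$ by translations. These intervals are the levels of a column of the adding machine, so $Rx=T^{c(x)}x$ with $|c(x)|<2^k$. The lists $(RT^ix)_{i<n}$ and $(T^ix)_{i<n}$ therefore differ, up to order, in a number of points that is bounded independently of $n$. It follows that $\delta(\mathcal D:RTR^{-1})=1$. Since $\Gamma$ is an infimum, $\int\Delta_n(\mathcal D:RTR^{-1})\,d\lambda=1$ for every $n$.

The dyadic permutations and the conjugates of $T$ are both dense in $G$ [8], so the maps $RTR^{-1}$ are dense. The function $S\mapsto\int\Delta_n(\mathcal D:S)\,d\lambda$ is a supremum of continuous functions and is at most one. The set on which it equals one for all $n$ is therefore a dense $G_\delta$.

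(c) Let $X_1,X_2,\ldots$ be i.i.d. uniform. Start the sequence $X_1,1-X_1,X_2,1-X_2,\ldots$ at its first or second term with equal probability. The resulting process is stationary and ergodic and has no ties.

Let $C_j$ be the set of points whose $j$th binary digit is one, and let $\mathcal C=\{C_j:j\ge1\}$. Almost surely each pair $X_i,1-X_i$ has exactly one member in each $C_j$, so $\Delta_n\le1/n$. On the other hand, the observations falling in $[0,1/2)$ come from different pairs, and their digits after the first are independent fair bits. Thus $[0,1/2)$ is a witness, and both (Tal) and (VC) fail. □
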